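# Accelerated Gradient Methods with Nonconvex Penalties: Convergence for MCP and Failure for SCAD

Claude

*Autonomous unpublished manuscript*

## Abstract

The accelerated gradient (AG) method of Ghadimi and Lan has been proposed, with Nesterov's momentum, for regression with nonconvex penalties such as SCAD and MCP. Its convergence theory assumes a bounded domain, which these problems do not have. In this article, we determine whether the unmodified method converges for penalized least squares. For a quadratic spline penalty, it approaches stationarity on every standardized data set if and only if the derivative of the penalty is convex on the positive half-line. For all penalties with a convex derivative, including MCP, we prove a dimension-free complexity bound that needs no bounded domain, restart or restricted eigenvalue condition. For every other quadratic spline penalty, including SCAD, we construct a standardized design of full column rank on which the method, started from zero, stays bounded away from stationarity forever.

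## 1 Introduction

Sparse regression estimators are commonly defined as minimizers of a loss plus a penalty. The nonconvex penalties SCAD [1] and MCP [2] reduce the bias of the LASSO, and they are usually treated as interchangeable for computation. Standard algorithms for both include local linear approximation [3] and coordinate descent [4].

For convex problems, Nesterov's method [5] improves the rate of gradient descent from $O(1/N)$ to $O(1/N^2)$. Ghadimi and Lan [6] showed that a version with two proximal steps finds stationary points of nonconvex composite problems, provided that the nonsmooth term has a bounded domain. Yang, Asgharian and Bhatnagar [7] selected its hyperparameters by minimizing the complexity bound, applied it to SCAD and MCP, and reported large gains in simulations. They addressed boundedness by observing that statistical parameters can usually be taken to be bounded.

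Other guarantees for nonconvex acceleration either keep this assumption or change the method. Liang, Monteiro and Sim [8] and Sim [9] assume a bounded domain. Li and Lin [10] monitor descent. Wen, Chen and Pong [11] keep the momentum below a threshold smaller than one. Kong, Melo and Monteiro [12] accelerate only within convex subproblems. These results do not decide whether the algorithm of [7] converges on the unconstrained problems for which it was proposed.

This manuscript settles that question for least squares, and the answer differs between the two penalties. The method converges for MCP, with a complexity bound of the Ghadimi–Lan form that contains no domain radius (Theorem 1). It can fail for SCAD, even when the concavity of the penalty is negligible next to the curvature of the loss (Theorem 2). The two theorems classify all quadratic spline penalties (Corollary 1).

Some of our tools have precedents. Lyapunov functions with a gradient–velocity cross term come from the study of Hessian-driven damping [13, 14]. Adly and Attouch [15] add dry friction to inertial algorithms on purpose, whereas we find it already present in AG. Cycles of the heavy-ball method were constructed by Lessard, Recht and Packard [16] and by Goujaud, Taylor and Dieuleveut [17], from whom we take the use of cyclic symmetry. Those works design the nonlinearity and use constant momentum. Here the penalty, the momentum sequence and the starting point are all prescribed.

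Section 2 sets up the problem, Section 3 describes the algorithm, and Section 4 states the results. Section 5 discusses their scope. The proofs are in Appendix A.

## 2 Motivation and Setup

We take the data to be centered, so that the intercept drops out, and consider
$$
\min_{x\in\mathbb R^q}F(x),\qquad F(x)=f(x)+\sum_{j=1}^q p(x_j),\qquad f(x)=\frac1{2n}\|\mathbf Xx-\mathbf Y\|^2 .
$$
The penalty $p$ is even and continuous, with $p(0)=0$. On $(0,\infty)$, its derivative is nonnegative, nonincreasing and $L_h$-Lipschitz, with $p'(0+)=\lambda>0$. As in [7], we split
$$
p=\chi+h,\qquad \chi(t)=\lambda|t|,
$$
where $h$ is smooth and concave. For vectors, $\chi$ and $h$ denote sums over coordinates. Put $\Psi=f+h$, $L_f=\|\mathbf X\|^2/n$ and $L_\Psi=L_f+L_h$. A design is *standardized* if its columns are centered and have squared norm $n$, which implies $L_f\ge1$.

Following [2], we call $p$ a *quadratic spline* if $p'$ is piecewise linear with finitely many knots. The main examples are
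$$
p'_{\rm MCP}(t)=(\lambda-t/\gamma)_+,\qquad p'_{\rm SCAD}(t)=\min\Big\{\lambda,\frac{(a\lambda-t)_+}{a-1}\Big\},
$$
with $\gamma>1$ and $a>2$, so that $L_h<1$. The first derivative is convex on $(0,\infty)$, as are those of the logarithmic and exponential penalties. The second is not, because of its knot at $t=\lambda$.

## 3 The Accelerated Gradient Algorithm

### 3.1 Nonconvex Accelerated Gradient Method

We write $x_k,y_k,z_k$ for the sequences called $x_k^{ag},x_k^{md},x_k$ in [6]. Starting from $z_0=x_0$, the method is
$$
\begin{aligned}
y_k&=(1-\alpha_k)x_{k-1}+\alpha_kz_{k-1},\\
z_k&=\operatorname{prox}_{\delta_k\chi}\big(z_{k-1}-\delta_k\nabla\Psi(y_k)\big),\\
x_k&=\operatorname{prox}_{\omega\chi}\big(y_k-\omega\nabla\Psi(y_k)\big).
\end{aligned}\tag{1}
$$
Throughout, we use the sequences selected in [7]:
$$
\alpha_1=1,\qquad \alpha_{k+1}=\frac{2}{1+\sqrt{1+4/\alpha_k^2}},\qquad \delta_k=\frac{\omega}{\alpha_k}.
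$$
The sequence $\alpha_k$ decreases, $1/k\le\alpha_k\le2/(k+1)$, and $\alpha_{k+1}/\alpha_k\to1$. The step recommended in [7] is $\bar\omega=2/(3L_\Psi)$. Stationarity is measured by the gradient mapping $\mathcal G_k=(y_k-x_k)/\omega$.

If both proximal steps are confined to a ball of radius $M$, then Theorem 2 of [6] gives, for $\omega=\bar\omega$ and a minimizer $x^*$,
$$
\min_{k\le N}\|\mathcal G_k\|^2=O\Big(\frac{L_\Psi^2\|x_0-x^*\|^2}{N^3}+\frac{L_\Psi L_h(\|x^*\|^2+M^2)}{N}\Big).\tag{2}
$$
Boundedness of the estimates does not supply this hypothesis. Since $z_k=x_k+(y_{k+1}-x_k)/\alpha_{k+1}$, a bounded oscillation of the estimates can make $z_k$ grow linearly in $k$.

### 3.2 The Second Proximal Step as Friction

Replacing $F$ by $\omega F$ makes the step equal to one and leaves the iterates unchanged. We use this normalization here and in the Appendix. Define
$$
G_k=y_k-x_k,\qquad d_k=x_k-x_{k-1},\qquad v_k=y_{k+1}-x_k,\qquad \phi_k=d_k-v_k .
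$$
Then $G_{k+1}=v_k-d_{k+1}$ and $v_k=\alpha_{k+1}(z_k-x_k)$.

Let $s_k\in\partial\chi(x_k)$ and $s_k+e_k\in\partial\chi(z_k)$ be the subgradients selected by the two proximal steps. Subtracting their optimality conditions gives
$$
(1-\alpha_k)d_k=\frac{\alpha_k}{\alpha_{k+1}}v_k+e_k .
$$
Monotonicity of $\partial\chi$ gives $e_kv_k\ge0$ in each coordinate. Hence $v_1=0$ and, in each coordinate,
$$
\phi_kv_k\ge e_kv_k\ge0.\tag{3}
$$
In particular, $v_k$ and $\phi_k$ both lie between $0$ and $d_k$.

Suppose that a coordinate has $x_k>0$ and moves toward zero. Either $|v_k|\le\alpha_{k+1}x_k$, or $z_k<0$ and the coordinate meets the full friction $|e_k|=2\lambda$. Momentum can therefore build up freely only *away from zero*.

This suggests the following heuristic. For a quadratic loss, the method gains energy through the error of the trapezoidal rule for $\int p'$ along a step. For outward steps, that error removes energy where $p'$ is convex and adds energy at a concave knot. The next section gives the rigorous statements.

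## 4 Theoretical Analysis of the Algorithm

The first theorem removes the bounded domain for MCP and for every other penalty with a convex derivative.

**Theorem 1.** *Let $p'$ be convex on $(0,\infty)$, and let $\omega L_f\le1$ and $\omega L_h\le1/3$. For every data set, every $x_0$ and every $N\ge1$,*
$$
F(x_N)+\frac{\omega}{8}\sum_{k=1}^N\|\mathcal G_k\|^2\le4F(x_0).\tag{4}
$$
*Thus $\mathcal G_k\to0$, and every cluster point is stationary. If $\omega=\bar\omega$, $L_h\le L_f$ and $x^*$ minimizes $F$, then for an absolute constant $C$,*
$$
\min_{k\le N}\|\mathcal G_k\|^2\le C\Big(\frac{L_\Psi^2\|x_0-x^*\|^2}{N^3}+\frac{L_h\big(L_\Psi\|x_0-x^*\|^2+F(x^*)\big)}{N}\Big).\tag{5}
$$

*Proof.* See Appendix A.1.

For MCP, the step $\bar\omega$ satisfies these conditions on every standardized design. Like (2), the bound (5) reduces to the accelerated convex rate as $L_h\to0$.

The next theorem shows that no bound tending to zero holds for SCAD, even with constants that depend on the data.

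**Theorem 2.** *Let $p$ be a quadratic spline whose derivative is not convex on $(0,\infty)$. For every sufficiently small $\omega>0$ and every $L\ge3/(5\omega)$, there are a standardized design of full column rank with $L_f=L$, and a response, such that (1) started from $x_0=0$ satisfies*
$$
\inf_{k\ge1}\|\mathcal G_k\|>0 .
$$
*In particular, this holds for $\omega=\bar\omega$ and every sufficiently large value of $L_f$.*

*Proof.* See Appendix A.2.

In these examples the loss is strongly convex and $F$ is coercive, yet no cluster point of $y_k$ is stationary. The theorem covers SCAD for every $\lambda>0$ and $a>2$.

**Corollary 1.** *Let $p$ be a quadratic spline with $L_h\le1$, and let $\omega=\bar\omega$. The following are equivalent:*

1. *$p'$ is convex on $(0,\infty)$.*
2. *Inequality (4) holds for every standardized design, response and starting point.*
3. *$\inf_k\|\mathcal G_k\|=0$ for every standardized design and response when $x_0=0$.*

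For MCP, a rank condition also gives convergence of the whole sequence.

**Corollary 2.** *For each design there is a finite set of values of $\gamma$ outside which the following holds for MCP. If the step conditions of Theorem 1 hold, and every set of at most $8F(x_0)/(\gamma\lambda^2)$ columns is linearly independent, then $x_k$ and $y_k$ converge to the same stationary point.*

*Proofs.* See Appendix A.3.

## 5 Discussion

We have determined for which quadratic spline penalties the AG method with Nesterov's momentum is unconditionally reliable in linear regression. For MCP, the algorithm of [7] can be run as it stands. For SCAD, a guarantee covering all data requires a change, such as the projection of [6], the descent test of [10] or the momentum threshold of [11].

Theorem 2 is a worst-case result. Its designs are large and finely tuned, and we do not claim that failure is likely under the random designs simulated in [7]. Theorem 1 concerns this particular algorithm and makes no claim of optimality among first-order methods. Its proof uses the quadratic form of the loss, so convergence for MCP-penalized logistic regression remains open.

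## Appendix A. Proofs

The step is normalized to one, so $F,p,\lambda$ denote $\omega$ times their original values. We write $\nabla f(x)=Ax-b$, $\ell=\omega L_h$ and $\|u\|_A^2=\langle Au,u\rangle$.

### A.1 Proof of Theorem 1

Here $0\preceq A\preceq I$ and $\ell\le1/3$. Let $\psi_c$ be the projection onto $[-c,c]$. Since $p'$ is convex, its second distributional derivative on $(0,\infty)$ is a positive measure $\nu$, and
$$
h'=-\int\psi_c\,d\nu(c),\qquad \int d\nu\le\ell,\qquad \int c\,d\nu\le\lambda .
$$
It follows that $p'(t)\ge\int(c-t)_+\,d\nu$, and therefore
$$
2p(x)\ge\int\min(|x|,c)^2\,d\nu(c).\tag{6}
$$

Fix one coordinate and $k\ge1$. Plain symbols have index $k$, and a superscript $+$ means index $k+1$. The exceptions are $y=y_{k+1}=x+v$ and $g=G_{k+1}=y-x^+$. Define
$$
B_k=\chi(x_{k-1})-s_kx_{k-1}\ge0,\qquad \Theta_c=\tfrac18\big(\psi_c(x+v)-\psi_c(x)\big)^2\,\mathbf 1\{xv\ge0\},
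$$
and let $\Theta=\int\Theta_c\,d\nu$. Put $m_0=\frac34v-\frac14d^+$, $m=m_0-\frac14\phi$, and
$$
R=p(x^+)-p(x)-\big(s^++h'(y)\big)d^++\big(s^++h'(x^+)-s-h'(x)\big)m .
$$
We need two lemmas.

**Lemma 1.** *With $\mathcal Q=\frac12g^2+\frac3{16}\phi^2$,*
$$
R+\Theta^+-\Theta+\tfrac14(B^+-B)\le\phi v+\ell\mathcal Q+\min\Big\{\frac{2p(x)}{k^2},\frac{\ell v^2}4\Big\}.
$$

*Proof.* We have $R+\Theta^+-\Theta=R_\chi+\int Q_c\,d\nu$, where, writing $\psi=\psi_c$,
$$
R_\chi=-B^++(s^+-s)m,\qquad Q_c=\mathcal I+mE+\Theta_c^+-\Theta_c,
$$
$$
\mathcal I=\int_x^{x^+}\big(\psi(y)-\psi(t)\big)\,dt,\qquad E=\psi(x)-\psi(x^+).
$$
Note that $B^+=(s-s^+)x$ and $(s^+-s)z\le ez\le e(z-x)$. Together with (3) and $(s^+-s)x_{k-1}\le B$, this gives
$$
(s^+-s)v\le\phi v+B^+,\qquad (s^+-s)d^+\ge B^+,\qquad -(s^+-s)\phi\le B+B^+ .
$$
Hence
$$
R_\chi+\tfrac14(B^+-B)\le\tfrac34\phi v.\tag{7}
$$

We also have $\Theta_c^+\le E^2/8$. Indeed, if $\Theta_c^+>0$, then by symmetry $0\le x^+<c$ and $0<v^+\le d^+$. The increment in $\Theta_c^+$ is then at most $\min(d^+,c)\le|E|$.

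By symmetry, it suffices to treat two cases.

*Outward motion: $x\ge0$ and $v\ge0$.* We claim that $Q^0:=\mathcal I+m_0E+\Theta_c^+-\Theta_c\le g^2/6$.

If $x^+<x$, then $\mathcal I\le-E^2/2$ and $m_0=\frac34g+\frac12d^+\le\frac34g-\frac12E$. Therefore $Q^0\le\frac34gE-\frac78E^2\le g^2/6$.

If $x^+\ge x$, put $r=(c-x)_+$, $V=\min(v,r)$ and $D=\min(d^+,r)$. Then
$$
Q^0=Vd^+-\tfrac34D(d^++v)+\tfrac12D^2-\tfrac18V^2+\Theta_c^+,
$$
and $\Theta_c^+=0$ when $r\le d^+$. There are three possibilities.

- If $r\ge d^+$, then $Q^0\le-\frac18(V-d^+)^2$.
- If $r<d^+$ and $r\le v$, then $Q^0\le\frac14r|g|-\frac18r^2\le g^2/8$.
- If $v<r<d^+$, the expression is convex in $r$, and the two preceding bounds cover the endpoints.

This proves the claim. Since $E=\sigma(g-v)$ for some $\sigma\in[0,1]$, we have $-\phi E\le\phi v+|\phi g|$. Thus $Q_c\le\mathcal Q+\frac14\phi v$. Integrating and adding (7) proves the lemma in this case.

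*Inward motion: $x>0$ and $v=-w<0$.* Put $V=\psi(x)-\psi(y)$, $U=\psi(y)-\psi(x^+)$ and $J=V-U$. Since $0\le\psi'\le1$, we have $\mathcal I\le wV-\frac12(V^2+U^2)$. Using $E=V+U$ and $m=-\frac w2+\frac{g-\phi}4$, we get
$$
Q_c\le\tfrac12wJ-\tfrac14J^2+\tfrac14(g-\phi)E-\tfrac18E^2\le\tfrac12wJ-\tfrac14J^2+\mathcal Q.\tag{8}
$$

Suppose first that $z\ge0$. Then $w\le\alpha_{k+1}y/(1-\alpha_{k+1})\le2y/k$. If $y\ge c$, then $J\le0$. So (8) gives $Q_c\le\mathcal Q+\frac14w^2\mathbf 1\{y<c\}$. The lemma follows from (6) and (7).

Suppose next that $z<0$. Then $\phi v\ge2\lambda w$ by (3). Put $D=x-x^+$. Let $Z=(\frac32w-\frac12D-\frac32x)_+$ if $x^+\le0$, and $Z=0$ otherwise. Since $\phi\le0$,
$$
R_\chi+\tfrac14B^+=(s-s^+)\big(-m-\tfrac34x\big)\le\lambda Z .
$$
Because $Z\le2w$ and $\int c\,d\nu\le\lambda$, it suffices to show that $Q_c\le\mathcal Q+c(2w-Z)$.

- If $x^+>0$, use (8) and $J\le4c$.
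- If $x^+\le0$ and $D\ge w$, use (8), $J\le2c$ and $Z\le w$.
- If $x^+\le0$ and $D<w$, then $\mathcal I\le c(x+D)$, $0\le E\le w$ and $m_0\le-w/2$. Hence $mE+\Theta_c^+\le\frac14|\phi|E-\frac38E^2\le\mathcal Q$. Finally, $x+D+Z\le2w$ because $x\le D<w$. ∎

We now return to vectors, summing $B_k$, $\Theta_k$ and $R$ over coordinates. Let $\Gamma_k=\nabla\Psi(x_k)+s_k\in\partial F(x_k)$. Then $\Gamma_k=M_kG_k$, where $M_k=I-A+\Sigma_k$ and $\Sigma_k$ is diagonal with entries in $[0,\ell]$. Define
$$
W_k=F(x_k)+\tfrac12\|d_k\|^2-\tfrac18\|d_k\|_A^2+\tfrac12\langle\Gamma_k,d_k+G_k\rangle+\tfrac14B_k+\Theta_k .
$$

**Lemma 2.** *For $k\ge1$, we have $W_k\ge F(x_k)+\frac13\|d_k\|^2$ and*
$$
W_{k+1}+\tfrac18\|G_{k+1}\|^2+\tfrac1{24}\|\phi_k\|^2\le W_k+\min\Big\{\frac{2F(x_k)}{k^2},\frac{\ell\|d_k\|^2}4\Big\}.\tag{9}
$$

*Proof.* The lower bound follows from $\frac12\langle MG,d+G\rangle\ge-\frac18\|d\|_M^2$ and $A+M\preceq\frac43I$.

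Since $f$ is quadratic,
$$
f(x^+)-f(x)=\langle\nabla f(y),d^+\rangle-\big\langle Ad^+,\,m-\tfrac14(d^+-d)\big\rangle .
$$
Substitute $\nabla f(y)=g-s^+-\nabla h(y)$. In the term containing $m$, express $Ad^+$ through $\Gamma^+-\Gamma$. Using $d^+-d=-(g+\phi)$, we obtain
$$
F(x^+)-F(x)=\langle g,d^+\rangle+R-\langle\Gamma^+-\Gamma,m\rangle+\tfrac18\big(\|d^+\|_A^2-\|d\|_A^2+\|g+\phi\|_A^2\big).
$$
We also have the identities
$$
2\langle g,d^+\rangle=\|d\|^2-\|d^+\|^2-\|g\|^2-\|\phi\|^2-2\langle\phi,v\rangle,
$$
$$
m=\tfrac12d^++\tfrac34g-\tfrac14\phi=\tfrac12d+\tfrac14g-\tfrac34\phi .
$$
By Lemma 1, $W^+-W$ is at most the minimum in (9) plus
$$
-\tfrac12\|g\|^2-\tfrac12\|\phi\|^2+\tfrac18\|g+\phi\|_A^2+\ell\mathcal Q-\tfrac14\langle\Gamma^+,g-\phi\rangle+\Big[\tfrac14\langle\Gamma,g-3\phi\rangle-\tfrac12\langle\Gamma,G\rangle\Big].
$$
The term containing $\Gamma^+$ is at most $-\frac14\langle(I-A)g,g-\phi\rangle+\frac{\ell}{16}\|\phi\|^2$. The bracket is at most
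$$
\tfrac1{32}\|g-3\phi\|_M^2\le\tfrac1{24}\|g-3\phi\|^2-\tfrac1{32}\|g-3\phi\|_A^2 .
$$
With $\ell\le1/3$, the total is at most
$$
-\tfrac{13}{24}\|g\|^2-\tfrac1{24}\|\phi\|^2+\tfrac1{32}\big(11\|g\|_A^2+6\langle Ag,\phi\rangle-5\|\phi\|_A^2\big).
$$
The last term is at most $\frac25\|g\|^2$, and $\frac{13}{24}-\frac25>\frac18$. ∎

We now prove Theorem 1.

*Proof of (4).* The first step has $d_1=-G_1$ and $\Theta_1=0$. Concavity of $h$ gives
$$
F(x_1)+B_1\le F(x_0)-\|d_1\|^2+\tfrac12\|d_1\|_A^2,
$$
so $W_1+\frac18\|G_1\|^2\le F(x_0)$. Let $V_k=W_k+\frac18\sum_{j\le k}\|G_j\|^2$. Since $v_1=0$, the error in Lemma 1 vanishes at $k=1$, and $V_2\le V_1$. For $k\ge2$, (9) gives $V_{k+1}\le(1+2/k^2)V_k$. The product of these factors is at most $\exp(\pi^2/3-2)<4$. Undoing the normalization gives (4).

*Proof of (5).* Now $\|A\|\le2/3$. Put $t_k=1/\alpha_k$, $t_0=0$, $\Delta_k=F(x_k)-F(x^*)$ and $D_0=\|x_0-x^*\|$.

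Apply the three-point inequality to the proximal step for $x_k$ at the point $(1-\alpha_k)x_{k-1}+\alpha_kz_k$, and to the step for $z_k$ at $x^*$. As in [6], and without any boundedness, $H_k=t_k^2\Delta_k+\frac12\|z_k-x^*\|^2$ satisfies
$$
H_k+\tfrac16t_k^2\|G_k\|^2\le H_{k-1}+\tfrac\ell2\big(\|z_{k-1}-x_{k-1}\|^2+t_k\|y_k-x^*\|^2\big).
$$
This proves (5) if $\ell=0$. Otherwise let $K=\lceil\ell^{-1/2}\rceil\ge2$.

The proximal gradient map fixes $x^*$ and is $(1+\ell)$-Lipschitz. Hence $x_k$ and $y_k$ lie within $(1+\ell)^k\max_{j<k}\|z_j-x^*\|$ of $x^*$. For $k\le K$, the last term above is therefore at most $C\ell k\max_{j<k}H_j$. Since $\sum_{k\le K}\ell k=O(1)$, the discrete Gronwall inequality gives
$$
\max_{k\le K}H_k+\sum_{k\le K}k^2\|G_k\|^2\le CD_0^2 .
$$
This proves (5) for $N\le2K$.

It also bounds $\Delta_{K-1}$, $\|v_{K-1}\|^2$ and $\|G_K\|^2$ by $C\ell D_0^2$. Expanding $\Psi$ at $y_K$ gives
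$$
F(x_K)+B_K\le F(x_{K-1})+C\big(\|v_{K-1}\|^2+\|G_K\|^2\big).
$$
Thus $W_K-F(x^*)\le C\ell D_0^2$.

For $k\ge K$, let $\tilde V_k=W_k-F(x^*)+\frac18\sum_{K<j\le k}\|G_j\|^2$. By Lemma 2,
$$
\tilde V_{k+1}-\tilde V_k\le\min\big\{\ell\tilde V_k,\ 2k^{-2}(\tilde V_k+F(x^*))\big\}.
$$
Use the first bound for $k\le1/\ell$ and the second afterwards. This yields $\sum_{k>K}\|G_k\|^2\le C\ell(D_0^2+F(x^*))$, which proves (5) for $N>2K$. ∎

### A.2 Proof of Theorem 2

We first construct a periodic orbit of the limiting recursion as $k\to\infty$, and make it hyperbolic. We then steer the actual algorithm from zero to a trajectory that stays near it.

**The limiting recursion.** Let $S$ be soft thresholding at level $\lambda$, and put $r_k=y_k-\nabla\Psi(y_k)$. Then $x_k=S(r_k)$, and for $k\ge2$, (1) becomes
$$
y_{k+1}=(1-\alpha_{k+1})S(r_k)+\frac{\alpha_{k+1}}{\alpha_k}S\big(r_k-(1-\alpha_k)S(r_{k-1})\big).\tag{10}
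$$
This is a recursion for the state $(r_{k-1},r_k)$. Its limit is
$$
y_{k+1}=S(r_k)+S\big(r_k-S(r_{k-1})\big).\tag{11}
$$
For a positive coordinate with $|d_k|<2\lambda$, it reads $y_{k+1}=x_k+(d_k)_+$.

We temporarily allow unpenalized coordinates, which we call *free*. They obey $y_{k+1}=x_k+d_k$. A free coordinate follows $y_k=z^k$ exactly when its gradient is $\mu(z)z^k$, where
$$
\mu(z)=-\frac{(z-1)^2}{2z-1},\qquad \mu(e^{i\theta})=\theta^2-i\theta^3+O(\theta^4).
$$
The identity $(1-\mu)^{-1}=1-(1-1/z)^2$ shows that $\mu$ is injective on the unit circle. Its only real values there are $\mu(1)=0$ and $\mu(-1)=4/3$.

**Coordinates near a knot.** Since $p'$ is not convex, $-p''$ jumps up at some knot $c_1$. Since $p'$ is eventually constant, $-p''$ jumps down at some knot $c_2$. Let $\ell_j^\pm=-p''(c_j\pm)$, and put $H_j(u)=\ell_j^\pm u$ for $\pm u\ge0$. These slopes are fixed multiples of $\omega$. Constants in Lemma 3 depend only on the original penalty.

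For a $P$-periodic sequence $u$, let $x$ be the periodic solution of $u_{k+1}=x_k+(x_k-x_{k-1})_+$. It exists and is unique, because this equation is the contraction $x_k=\min\{u_{k+1},(u_{k+1}+x_{k-1})/2\}$. Define
$$
G(u)=u-x,\qquad \mathcal N_j(u)=G(u)+H_j(u).
$$
These maps are continuous, piecewise linear and positively homogeneous, and $G(u)_k=(d_{k-1})_+-d_k$. For small $u$, a coordinate follows $y_k=c_j+u_k$ exactly when its loss gradient is $\mathcal N_j(u)_k-p'(c_j)$.

We tie such a coordinate to a driving sequence $\xi$ through
$$
\mathcal N_j(u)=\kappa_j(u-\xi).\tag{12}
$$
Put $\rho_j^\pm=\kappa_j/(\kappa_j-\ell_j^\pm)$. Take $\kappa_1\in(1/4,1/3)$, and choose $\kappa_2=\kappa_1+O(\omega)$ so that $(\rho_j^++\rho_j^-)/\kappa_j$ is the same for $j=1,2$. Then $\kappa_2$ is strictly increasing in $\kappa_1$. The weights
$$
w_j=\frac{\omega}{\kappa_j|\rho_j^+-\rho_j^-|}
$$
are of order one.

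Equation (12) is a recursion for $(x_k,d_k)$. When $H_j=0$, it contracts the squared norm $\kappa_jx^2+(1-\kappa_j)d^2$ of differences by the factor $1-\kappa_j$. It remains a uniform contraction for small $\omega$. So (12) has a unique periodic solution, which depends on $\xi$ in a Lipschitz manner with geometrically decaying memory.

**The driver.** Let $P$ be a large prime, $N=\lceil P^{4/5}\rceil$, $T=P/N$ and $\theta_m=2\pi m/P$. We use the Fejér kernel:
$$
K(t)=\Big(\frac{\sin(\pi t/T)}{N\sin(\pi t/P)}\Big)^2,\qquad \xi(t)=\int_0^t\Big(K(s)-\frac1N\Big)ds .
$$
The function $\xi$ is odd and $P$-periodic. It rises quickly through $t=0$ and returns slowly. Its frequencies are $\theta_m$ for $0<|m|<N$, and for $0<m<N$,
$$
\hat\xi_m:=\int_0^P\xi(t)e^{-i\theta_mt}\,dt=-\frac{iT(1-m/N)}{\theta_m}.
$$
Set $\tau_1=1/2$ and $\tau_2=0$. Thus the first knot is crossed between two samples, and the second at a sample. Let $u^j$ solve (12) with $\xi_k=\xi(k+\tau_j)$. For $\theta=\theta_m$, write
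$$
[f]_j=\sum_{k\bmod P}f_ke^{-i\theta(k+\tau_j)},\qquad \Phi_m=\sum_{j=1}^2w_j\big[\kappa_j(u^j-\xi)\big]_j ,
$$
where functions of $t$ are sampled at $k+\tau_j$.

The next lemma shows that the knots supply energy at every frequency of the driver.

**Lemma 3.** *Uniformly for $0<m<N$,*
$$
\Phi_m=R_m\hat\xi_m+\frac\omega8+O(\omega^2+1/T),\qquad 0<R_m\le C .
$$

*Proof.* Write $\approx$ for equality up to a sequence of $\ell^1$ norm $O(1/T)$ over one period. Let $g=1/N-K'$. Since $\|K\|_\infty=1$ and $\int_0^PK=T$, Bernstein's inequality shows that the supremum and the total variation of $g$ are $O(1/T)$.

For $|t|\le P/2$ we have $K(t)\le T^2/(4t^2)$. Splitting at $t=T\sqrt N$ and using $N\ge T^4$ gives three facts:

- $\sum_k\min\{1/N,\int_{k-1+\tau_j}^{k+\tau_j}K\}=O(1/T)$.
- $\xi\ge1/2$ on $[1,P/4]$.
- On $[P/4,P/2]$, $\xi(t)\ge(P/2-t)/(2N)$, while $g=O(1/N)$ by direct differentiation.

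Fix $j$ and omit it. Let $\rho_k=\rho^+$ where $\xi_k>0$, and $\rho_k=\rho^-$ elsewhere. Consider the trial sequence
$$
\tilde x=\rho\xi+(\rho^2/\kappa-\rho)g,
$$
with increments $\tilde d$. Put $\tilde G_k=(\tilde d_{k-1})_+-\tilde d_k$ and $\tilde u=\tilde x+\tilde G$.

The second term of $\tilde x$ has total variation $O(1/T)$. By the first fact, the negative part of the increments of $\xi$ is $\approx1/N$. Its second differences are $\approx K'$. The crossing at $P/2$ contributes $O(1/N)$, and $\xi(t)=t+O(1/T)$ for bounded $t$. Therefore
$$
\tilde G\approx\rho g+J,\qquad \tilde u\approx\rho\xi+\rho^2g/\kappa+J .
$$
Here $J$ is minus the backward second difference of $\rho_k(k+\tau)$ near $k=0$. It is supported in $\{0,1\}$, has $\ell^1$ norm $O(\omega)$, and has sum $\rho^--\rho^+$.

By the other two facts, $\rho\xi+\rho^2g/\kappa$ has the sign of $\xi$, except at boundedly many indices where both terms are $O(1/T)$. Since $\ell^\pm\rho^\pm=\kappa(\rho^\pm-1)$,
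$$
\mathcal N(\tilde u)\approx\kappa(\rho-1)\xi+\rho^2g+J+O(\omega|J|).\tag{13}
$$
The residual of $\tilde u$ in (12) is thus $\approx O(|J|)$. By contraction, the error $\epsilon=x-\tilde x$ satisfies
$$
|\epsilon_k|\le C\omega\vartheta^k+\epsilon'_k\quad(0\le k<P),\qquad \|\epsilon'\|_1=O(1/T),
$$
for a fixed $\vartheta<1$.

It follows that $\|H(u)-H(\tilde u)\|_1=O(\omega^2+1/T)$. The sequence $G(u)-\tilde G$ has two parts. The first is minus the second difference of $\epsilon$, whose transform is $O(\theta^2)$. The second is the difference of the negative parts of $d_{k-1}$ and $\tilde d_{k-1}$. Both increments are positive at indices between $0$ and $T/8$, where $K>2/3$, so this part is $\approx0$. As $\theta\le2\pi/T$, (12) and (13) give
$$
[\kappa(u-\xi)]=[\kappa(\rho-1)\xi+\rho^2g]+\rho^--\rho^++O(\omega^2+1/T).
$$

Now multiply by $w_j$ and add. The terms $w_j(\rho_j^--\rho_j^+)$ sum to $\omega/\kappa_2-\omega/\kappa_1=O(\omega^2)$. Since $2N<P$, we have $[\xi]_j=\hat\xi_m$ and $[g]_j=\theta^2\hat\xi_m$. The choice of $w_j$ and $\kappa_2$ then gives
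$$
\Phi_m=R_m\hat\xi_m+\omega\,\mathcal A(\xi_+)+O(\omega)\,\mathcal A(g\mathbf 1_{\xi>0})+O(\omega^2+1/T),
$$
where $R_m=\sum_jw_j\{\kappa_j(\rho_j^--1)+(\rho_j^-\theta)^2\}$ and
$$
\mathcal A(f)=[f]_1-[f]_2=-\sum_{n\bmod2P}f(n/2)\varpi^n,\qquad \varpi=-e^{-i\theta/2}.
$$
Summation by parts bounds such a sum by a constant times the total variation of the sequence. Hence $\mathcal A(g\mathbf 1_{\xi>0})=O(1/T)$.

For $f_n=\xi_+(n/2)$, two summations by parts give
$$
\mathcal A(\xi_+)=\frac{\sum_n(f_{n+1}-2f_n+f_{n-1})\varpi^n}{2+2\cos(\theta/2)} .
$$
The term $n=0$ equals $\frac12+O(1/T)$. The remaining second differences form a sequence of total variation $O(1/T)$. So $\mathcal A(\xi_+)=\frac18+O(1/T)$. ∎

**Lemma 4.** *For small $\omega$, there is a problem with penalized and free coordinates, and with $0\prec A\prec\frac12I$, for which (11) has a periodic orbit such that:*

- *$G_k\ne0$ for all $k$;*
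- *the recursion is affine near each point of the orbit;*
- *the derivative of the period map has no eigenvalue of modulus one.*

*Proof.* By homogeneity, we may work with the maps $\mathcal N_j$ and scale the orbit down at the end. For small $\omega$ and large $P$, Lemma 3 gives
$$
\Phi_m=R_m\hat\xi_m+\varepsilon_m,\qquad |\varepsilon_m-\omega/8|<\omega/16.\tag{14}
$$
This condition survives small changes of $u^j$, as does the fact that $u^j$ takes both signs.

*Step 1: making all harmonics nonzero.* Add a small constant $t>0$ to the driver. For small $t$, the solution stays in one linear piece $D$ of $\mathcal N_j$. It therefore changes by $t\kappa_j(\kappa_j-D)^{-1}\mathbf 1$.

Since $G$ ignores constants, $D\mathbf 1$ is the sequence of slopes $\ell_j^\pm$. It takes exactly two values. As $P$ is prime, all its nonconstant Fourier coefficients are nonzero. The expansion
$$
\kappa(\kappa-D)^{-1}\mathbf 1=\mathbf 1+D\mathbf 1/\kappa+O(\kappa^{-2})
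$$
shows that the corresponding coefficients on the left are nonzero rational functions of $\kappa$.

There are countably many pairs $(P,D)$, and they do not depend on $\kappa$. We may thus choose $\kappa_1$ at the outset so that $\kappa_1$ and $\kappa_2$ avoid the zeros of all these functions and the eigenvalues of every $D$. For small $t>0$, all nonconstant Fourier coefficients of $u^j$ are then nonzero.

*Step 2: a periodic orbit.* Fix distinct $\nu_1,\dots,\nu_{3P}\in(0,1/4)$. From the right side of (12), subtract $\epsilon$ times the filter of $u$ with symbol $\sum_l(\nu_l-\mu(z))^{-1}$. For small $\epsilon>0$, the contraction principle gives a nearby periodic solution, still called $u^j$, which retains the properties above.

Take $2P$ penalized coordinates, indexed by $(j,n)\in\{1,2\}\times\mathbb Z_P$. Let $U$ be their deviations from the knots $c_j$. For $0<|m|<N$, define the orthogonal vectors
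$$
\mathbf e_m^{(j,n)}=\sqrt{w_j/P}\;e^{i\theta_m(n+\tau_j)}.
$$
Introduce free variables $\zeta_m=\overline{\zeta_{-m}}$, regarded as a real Euclidean space with squared norm $\sum_m|\zeta_m|^2$, and free variables $\eta_l\in\mathbb R^{2P}$. Put $\mathcal B\zeta=\sum_mM_m^{-1/2}\zeta_m\mathbf e_m$ and $\boldsymbol\kappa=\operatorname{diag}(\kappa_j)$. Up to a linear term in $U$, the loss is
$$
\tfrac12\|U-\mathcal B\zeta\|_{\boldsymbol\kappa}^2+\tfrac12\sum_ma_m|\zeta_m|^2+\sum_l\Big(\tfrac{\nu_l}2\|\eta_l\|^2+\big\langle(\epsilon I+E_l)^{1/2}\eta_l,U\big\rangle\Big).
$$
The $E_l$ are small real symmetric matrices, equal to zero for now. The real numbers $M_m=M_{-m}$ and $a_m=a_{-m}$ are defined by
$$
M_m\big(a_m-\mu(e^{i\theta_m})\big)=\Phi_m/\hat\xi_m=R_m+i\varepsilon_m/|\hat\xi_m|\qquad(m>0).\tag{15}
$$
By (14), the imaginary part gives $M_m\ge c\,\omega/(T\theta_m^2)\ge c'\omega T$. The real part then gives
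$$
a_m=\theta_m^2+O(\theta_m^3)+R_m/M_m,
$$
which is positive and tends to zero uniformly as $P\to\infty$. Hence $0\prec A\prec\frac12I$, if $P$ is large and then $\epsilon$ is small.

Set
$$
U_k^{(j,n)}=\sqrt{w_j}\,u^j_{k+n},\qquad \zeta_{m,k}=\sqrt{M_m/P}\;\hat\xi_me^{i\theta_mk},
$$
and give each $\eta_l$ its periodic response to $U$. Then $(\mathcal B\zeta_k)^{(j,n)}=\sqrt{w_j}\,\xi(k+n+\tau_j)$. The equations for $U$ are the modified equations (12), with constants absorbed in the linear term. The equations for $\zeta$ are (15). We therefore have a periodic orbit.

At every time, $G_k$ contains all the values of $\sqrt{w_1}\,G(u^1)$. These are not all zero, since a periodic solution of $d_k=(d_{k-1})_+$ with zero sum is zero. So $G_k\ne0$, and this survives the small changes below.

*Step 3: excluding the eigenvalue one.* After the free coordinates are eliminated, the equation for a periodic orbit is
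$$
\mathcal N(U)-\mathcal KU+\mathcal EU=\mathbf c.\tag{16}
$$
Here $\mathcal K$ is a fixed Fourier multiplier, and the constant vector $\mathbf c$ can be set by the linear term. The multiplier $\mathcal E$ has symbol $\sum_lE_l/(\nu_l-\mu(z))$.

Cauchy matrices are invertible, and $\mu$ is injective on the circle. So this symbol can take arbitrary complex symmetric values, consistent with conjugation, on any conjugation-invariant set of at most $3P$ points of the circle. The $E_l$ can be chosen to depend linearly on these values. Moreover, for complex vectors $u\ne0$ and $r$, the symmetric matrix
$$
\Sigma(u,r)=\frac{r\bar u^{\mathsf T}+\bar ur^{\mathsf T}}{\|u\|^2}-\frac{(u^{\mathsf T}r)\,\bar u\bar u^{\mathsf T}}{\|u\|^4}
$$
maps $u$ to $r$. By Step 1, any small change of $U$ can therefore be compensated in (16) by small changes of $E_l$ and $\mathbf c$.

We first use this freedom to make all entries of $U$ and all associated increments $d_k$ nonzero. Then $\mathcal N$ equals a linear map $D$ near $U$, and the recursion is affine near the orbit.

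Let $\mathcal L=D-\mathcal K$. For large $t$, the sequence $U^1=t(\mathcal L+tI)^{-1}\mathbf 1$ has no vanishing nonconstant Fourier coefficient, by the expansion in Step 1. Put $U(s)=(1-s)U+sU^1$. Define $\mathcal E(s)$ by starting from $(1-s)\mathcal E+stI$ and adding, at each nonzero frequency, the matrix $\Sigma$ that makes $(\mathcal L+\mathcal E(s))U(s)$ constant.

The added matrices are rational in $s$ and vanish at $s=0$ and $s=1$. Hence $\det(\mathcal L+\mathcal E(s))$ is a rational function that is nonzero at $s=1$. It is therefore nonzero for all small $s>0$. Such an $s$ gives a nearby orbit whose linearization has no nonzero periodic solution.

*Step 4: excluding the rest of the circle.* Add $e_lI$ to $E_l$. We restrict $e\in\mathbb R^{3P}$ to the $2P$-dimensional subspace $\mathcal V$ on which
$$
q_e(z)=\sum_l\frac{e_l}{\nu_l-\mu(z)}
$$
vanishes at all $P$-th roots of unity. This changes neither $U$ nor the conclusion of Step 3.

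Let $|\varsigma|=1$ and $\varsigma\ne1$. A linearized solution that is multiplied by $\varsigma$ in each period is a combination of the frequencies $z$ with $z^P=\varsigma$. After the free coordinates are eliminated, such a solution exists exactly when
$$
\det\big(\mathcal L_\varsigma+\operatorname{diag}(q_e(z))_{z^P=\varsigma}\otimes I\big)=0,
$$
where $\mathcal L_\varsigma$ does not depend on $e$. The determinant is a nonzero polynomial in the values $q_e(z)$, as one sees by taking them all equal to a large real number.

For $\varsigma\ne\pm1$, these values define a real isomorphism $\mathcal V\to\mathbb C^P$. The bad parameters $e$ thus have real codimension at least two. For $\varsigma=-1$, they have codimension at least one. The set of bad pairs $(e,\varsigma)$ is semialgebraic, of dimension at most $2P-1$. Its projection misses arbitrarily small elements of $\mathcal V$, and any of them completes the construction. ∎

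We now prove Theorem 2. For the moment, allow each coordinate its own penalty $p^{[s]}(t)=s^2p(t/s)$, with a rational scale $s>0$. This penalty has threshold $s\lambda$, and its concave part has derivative bounded by $s\lambda$.

*Following the orbit.* Give the free coordinates of Lemma 4 a small scale $s$, and call the resulting problem the main block. On bounded sets, (10) differs from the recursion of Lemma 4 by a continuous error of size $O(s)+o(1)$ as $k\to\infty$.

The linearized recursion is hyperbolic. Summing stable components forward and unstable components backward gives a bounded solution for every bounded forcing, through a geometrically decaying kernel. Apply the Schauder–Tychonoff theorem on the product of small closed balls around the orbit. For small $s$ and large $k_0\ge4$, we obtain a state $(r_{k_0-1},r_{k_0})$ from which (10) stays in these balls forever. Along this trajectory, $\inf_{k>k_0}\|G_k\|>0$.

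*Reaching that state from zero.* We add a trigger coordinate and two pulse coordinates. Fix $\sigma>0$ so small that $2\sigma$ is below the first knot and $\Lambda=\lambda/\sigma>2$. For a small rational $\eta>0$, give the trigger the scale $\eta^{-2}$ and the pulses the scale $\eta^{-1}$. Write their $y$-values as $\sigma\eta^{-2}u^0$ and $\sigma\eta^{-1}u^l$, for $l=1,2$.

Their diagonal entries in $A$ are $\frac12-p''(0+)$. Each pulse is coupled to the trigger by the entry $\eta$, and to the main block by a vector $\eta C_l/\sigma$. In the rescaled units the threshold is $\Lambda$, and we choose the linear terms so that
$$
\begin{aligned}
r_k^0&=\Lambda+\tfrac12u_k^0+\tfrac12-\eta^2(u_k^1+u_k^2),\\
r_k^l&=\Lambda+\tfrac12u_k^l+b_l-u_k^0-\eta^2\sigma^{-2}\langle C_l,y_k\rangle,\qquad b_1=\tfrac14,\quad b_2=\tfrac25 .
\end{aligned}
$$
The main block receives the extra gradient $C_1u_k^1+C_2u_k^2$.

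Consider these equations at $\eta=0$, started from zero. The trigger has $u_1^0=0$, $x_1=u_2^0=\frac12$, and
$$
(x_{k+1}-1)^2+d_{k+1}^2=\tfrac12\big((x_k-1)^2+v_k^2\big).
$$
Since $v_1=0$ and $|v_k|\le|d_k|$, we get $u_k^0\in[\frac12,\frac32]$ for all $k\ge2$.

The pulses have $u_2^l=b_l$. The first has $x_k=z_k=0$ for $k\ge2$. The second has $x_2=\frac1{10}$, $0<u_3^2\le\frac1{10}$, and $x_k=z_k=0$ for $k\ge3$. All these zeros result from strict threshold inequalities. Thus $(C_1,C_2)$ parametrizes, invertibly, an arbitrary forcing at times $2$ and $3$, with no forcing afterwards.

Up to bounded continuous terms, the unforced main recursion is
$$
r_{k+1}=(I-A)\big((1+\beta_k)r_k-\beta_kr_{k-1}\big),\qquad \beta_k=\alpha_{k+1}(1-\alpha_k)/\alpha_k .
$$
This is invertible for $k\ge2$. Hence $(C_1,C_2)\mapsto(r_{k_0-1},r_{k_0})$ is an invertible linear map plus a bounded continuous map. On a fixed large ball, it changes uniformly little when $\eta$ is small. By Brouwer's theorem, it attains the required state for some $(C_1,C_2)$ in that ball.

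For small $\eta$, the pulses still vanish from time $4$ on. This follows by induction from the strict inequalities, because the main trajectory is bounded and the trigger is perturbed only at times $2$ and $3$. The enlarged matrix satisfies $0\prec A\prec\frac35I$.

We add two uncoupled coordinates. The first has diagonal entry $\delta-p''(0+)$ and $b=\lambda+\delta$. For small $\delta>0$, it has $G_k=\delta(y_k-1)\ne0$ for all $k\le k_0$. The second has diagonal entry $\omega L$ and $b=0$, and stays at zero. Now $\inf_{k\ge1}\|G_k\|>0$ and $\|A\|=\omega L$.

*Returning to one penalty and a standardized design.* Multiplying all scales and $b$ by a common integer multiplies the trajectory by that integer. We may therefore assume that all scales $s_j$ are large integers.

Replace coordinate $j$ by $s_j^2$ copies, each equal to $x_j/s_j$. This defines an isometry $J$ that turns $p^{[s_j]}$ into the common penalty $p$. Let $\Pi_j$ project onto the vectors with zero sum in block $j$, and put
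$$
\tilde A=JAJ^{\mathsf T}+\sum_j\sigma_j\Pi_j,\qquad \tilde b=Jb,\qquad \sigma_j=\frac{\omega-A_{jj}/s_j^2}{1-1/s_j^2}\in(0,2\omega).
$$
The iterates for $(\tilde A,\tilde b)$ are the images under $J$ of the previous iterates. The matrix $\tilde A/\omega$ is positive definite, with unit diagonal and norm $L$. Choose a centered $\mathbf X$ with $\mathbf X^{\mathsf T}\mathbf X/n=\tilde A/\omega$, and choose $\mathbf Y$ in its column space with $\mathbf X^{\mathsf T}\mathbf Y/n=\tilde b/\omega$. ∎

### A.3 Proofs of Corollaries 1 and 2

*Corollary 1.* A standardized design has $L_f\ge1\ge L_h$, so $\bar\omega L_f\le2/3$ and $\bar\omega L_h\le1/3$. Theorem 1 shows that statement 1 implies statement 2, which implies statement 3. Theorem 2 shows that statement 3 implies statement 1. ∎

*Corollary 2.* We use the original units. By (4), the iterates lie in $\mathcal F=\{F\le4F(x_0)\}$. A point of $\mathcal F$ has at most $8F(x_0)/(\gamma\lambda^2)$ coordinates of magnitude at least $\gamma\lambda$. The corresponding columns are independent, and the residual and the other coordinates are bounded. So $\mathcal F$ is compact.

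By (9), $d_{k+1}-d_k=-(G_{k+1}+\phi_k)\to0$. Since $x_k$ is bounded, this forces $d_k\to0$. The cluster set is therefore connected, and it consists of stationary points.

Consider a stationary point in $\mathcal F$ with support $\mathcal S$. Let $\mathcal C\subseteq\mathcal S$ contain the coordinates of magnitude below $\gamma\lambda$. Given its signs, the point solves a linear system with matrix $\mathbf X_{\mathcal S}^{\mathsf T}\mathbf X_{\mathcal S}/n-\gamma^{-1}I_{\mathcal C}$, where $I_{\mathcal C}$ is the diagonal indicator of $\mathcal C$.

The determinant of this matrix is a polynomial in $\gamma^{-1}$. Its leading coefficient is nonzero, because the columns in $\mathcal S\setminus\mathcal C$ are independent. Outside a finite set of $\gamma$ depending only on $\mathbf X$, the set $\mathcal F$ therefore contains finitely many stationary points. The cluster set is then a single point, and $y_k-x_k\to0$. ∎
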